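# Near-Exact Response Time Bound for DAG Tasks on a Fixed Number of Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns a DAG task on $m$ identical cores under an arbitrary work-conserving scheduler, with preemption, migration and early completion allowed. The multi-path bound of He, Guan, Zhao and Lv can exceed the worst-case response time in this setting by a factor approaching $2m/(m+1)$. We derive a self-sustainable bound that dominates the multi-path bound and is at most $1+\varepsilon$ times the worst case. For every fixed $m$, it is computable in time polynomial in the input size and $1/\varepsilon$. A second bound also dominates the multi-path bound and takes polynomial time when $m$ is part of the input. We further show that the exact worst case is computable in polynomial time for $m=2$ and is NP-hard to compute for every fixed $m\ge3$. When $m$ is part of the input, approximating it within any constant factor below 2 is NP-hard.

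## I. Introduction

Parallel real-time software is commonly described by a directed acyclic graph (DAG) of sequential pieces of work. Certifying a deadline requires an upper bound on the response time of this graph. Any excess of the bound over the true worst case may cause a feasible design to be rejected.

Graham's bound [1] uses the total workload $vol(G)$ and the length $len(G)$ of the longest path. Multi-path bounds [2]–[5] use several paths. The strongest of them, due to He, Guan, Zhao and Lv [5], is

$$B_{\rm MP}=\min\left\{len(G)+\frac{vol(G)-\sum_{i=0}^{j}len(\lambda_i)}{m-j}\right\},\tag{1}$$

where the minimum is over all $j<m$ and all disjoint generalized paths $\lambda_0,\dots,\lambda_j$. They compute it in polynomial time, prove it self-sustainable, and show that it dominates the bounds of [1]–[4].

However, even the best choice of paths can leave (1) far above the worst-case response time $R^*$. The ratio $B_{\rm MP}/R^*$ approaches $2m/(m+1)$ on a task with only two stages. This paper closes the gap for every fixed number of cores. For every $\varepsilon\in(0,1]$, our main bound satisfies

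$$R^*\le B_\varepsilon\le\min\{B_{\rm MP},\,(1+\varepsilon)R^*\}.$$

Here $R^*$ is taken over all work-conserving schedulers, including preemptive ones, and all execution times up to the worst-case execution times (WCETs). For a narrower class of schedulers, the bound remains safe but need not be tight.

The contributions are as follows.

- The bound $B_\varepsilon$ and a weighted generalization of (1) are derived (Section IV).
- $B_\varepsilon$ is computed in polynomial time for fixed $m$, the weighted bound for arbitrary $m$, and $R^*$ itself for $m=2$ (Section V).
- Both bounds dominate (1), and $B_\varepsilon$ is self-sustainable (Sections VI and VII).
- Unless P = NP, a polynomial-time analysis cannot be exact for any fixed $m\ge3$, and cannot guarantee a constant factor below 2 for arbitrary $m$ (Section VIII).

The results are theoretical. In particular, the running time of $B_\varepsilon$ has exponent $O(m^2)$.

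## II. Related Work

The multi-path technique began in [2], where the first path must be the longest one. Variants use the degree of parallelism [3] or vertex priorities [4]. The longest-path requirement was removed in [5]. To our knowledge, (1) is the strongest polynomial-time bound previously available for arbitrary work-conserving schedulers.

A second line of work seeks the exact worst case. Sun et al. [6] encode it for list scheduling as an SMT problem, without a polynomial time guarantee. Marchetti-Spaccamela et al. [7] prove hardness results for conditional DAGs under fixed priorities. There the worst case ranges over branches, whereas our tasks have no branches.

A third line minimizes the makespan of unit jobs. Fujii, Kasami and Ninomiya [8] solved the two-machine case by matching. Building on decompositions of Dolev and Warmuth [9] and Nederlof et al. [10], an OpenAI preprint [11] solved the three-machine case, and Jansen [12] extended it to every fixed $m$. Our Lemma 3 adapts the decomposition of [11], [12] to time slots of unequal sizes. The ideas of its proof are theirs. We give the proof in full because we need this variant.

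## III. System Model

### A. Task Model

A task is a DAG $G=(V,E)$ with $n$ vertices and rational WCETs $c(v)\ge0$. Several sources and sinks are allowed. We write $u\prec v$ if $u$ is an ancestor of $v$, and every subset of $V$ inherits this order.

For a set $A$, let $anc(A)$ and $des(A)$ be the sets of ancestors and descendants of its members. Put $anc[A]=A\cup anc(A)$ and $des[A]=A\cup des(A)$. An *upset* contains all descendants of its members. A *generalized path* is a set of pairwise comparable vertices, and an *antichain* is a set of pairwise incomparable vertices.

For a function $w$, let $w(A)=\sum_{v\in A}w(v)$. A generalized path $\lambda$ has length $len(\lambda)=c(\lambda)$. The largest such length is $len(G)$, and $vol(G)=c(V)$. We assume $vol(G)>0$; otherwise all bounds are set to zero.

### B. Scheduling Model

In an *execution sequence*, each vertex $v$ executes for some time in $[0,c(v)]$, on one of the $m$ cores at a time. Finitely many preemptions and migrations are allowed. An unfinished vertex is *eligible* once its predecessors have finished. A vertex with execution time zero finishes as soon as it is eligible.

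The scheduler is *work-conserving*: an eligible vertex waits only while all cores are busy. The task starts at time 0, and its response time is the last finish time. Let $R^*$ be the supremum of the response times of all execution sequences. Clearly $R^*\ge\max\{len(G),vol(G)/m\}$.

## IV. New Response Time Bounds

### A. Traces

We first describe $R^*$ without reference to a scheduler.

**Definition 1 (Trace).** A *trace* is a sequence of *steps* $(S_1,d_1),\dots,(S_q,d_q)$, with $S_t\subseteq V$, $1\le|S_t|\le m$ and $d_t>0$, satisfying the following conditions.

- (T1) If $u\in S_s$, $v\in S_t$ and $u\prec v$, then $s<t$.
- (T2) For every $v$, $\sum_{t:v\in S_t}d_t\le c(v)$.
- (T3) If $|S_s|<m$, then $S_t\subseteq des[S_s]$ for all $t>s$.

A step is *full* if it has $m$ vertices, and *partial* otherwise. The length of the trace is $\sum_t d_t$.

By (T1), each step is an antichain. Deleting steps from a trace leaves a trace.

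**Example 1.** Take independent vertices $a,b,e$ of WCET 1, and $m=2$. Then $(\{a,b\},1),(\{e\},1)$ is a trace. The reverse order violates (T3), because a core would idle while $a$ and $b$ wait.

**Lemma 1.** *$R^*$ is the maximum length of a trace, and it is attained by a trace with at most $n$ steps.*

*Proof.* Cut an execution sequence wherever the set of executing vertices changes. The pieces satisfy (T1) and (T2). During a partial step every eligible vertex executes, and every other unfinished vertex has an eligible ancestor. This gives (T3).

Conversely, given a trace, let $v$ have execution time $\sum_{t:v\in S_t}d_t$, and execute the steps in order. Then $v$ finishes at the end of the last step that meets $anc[v]$, or at time 0 if there is none. By (T1), vertices execute only when eligible. Suppose $v$ is unfinished during a partial step $s$. Some member of $anc[v]$ occurs in step $s$ or later, so $v\in des[S_s]$ by (T3). Thus $v$ is executing or ineligible, and the execution sequence is work-conserving.

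For fixed sets $S_1,\dots,S_q$, maximizing $\sum_t d_t$ over $d\ge0$ subject to (T2) is a bounded linear program with $n$ constraints. It has an optimum with at most $n$ positive variables, and the other steps can be deleted. There are finitely many sequences of at most $n$ sets, so the maximum is attained. ∎

### B. The Near-Exact Bound

For $\delta>0$, replace each vertex $v$ by a chain of $\lfloor c(v)/\delta\rfloor$ *units*, each of WCET 1. If $u\prec v$, all units of $u$ precede all units of $v$. Call this ordered set $V_\delta$. A *unit trace* is a trace of $V_\delta$ whose durations all equal 1. Let $\varphi_\delta$ be the largest number of steps in a unit trace.

**Lemma 2.** $\delta\varphi_\delta\le R^*\le\delta(\varphi_\delta+n)$.

*Proof.* In a unit trace, replace every unit by its vertex and every duration by $\delta$. The units of one step belong to distinct vertices, so step sizes are unchanged and (T1)–(T3) hold in $G$. Lemma 1 gives the first inequality.

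Now take a longest trace of $G$ with at most $n$ steps. Replace step $t$ by $\lfloor d_t/\delta\rfloor$ steps, each using the next unused unit of every vertex of $S_t$. There are enough units by (T2), and (T1) and (T3) are inherited. The result has at least $R^*/\delta-n$ steps. ∎

**Theorem 1.** *Let $\varepsilon\in(0,1]$, and let $\delta$ be the largest number $2^i$, $i\in\mathbb Z$, not exceeding $\varepsilon\,vol(G)/(2mn)$. Define*

$$B_\varepsilon=\min\{B_{\rm MP},\ \delta(\varphi_\delta+2n)\}.\tag{2}$$

*Then $R^*\le B_\varepsilon\le(1+\varepsilon)R^*$.*

*Proof.* Both terms are at least $R^*$, by [5] and Lemma 2. The second is at most $R^*+2n\delta\le R^*+\varepsilon\,vol(G)/m\le(1+\varepsilon)R^*$. ∎

We use $2n$ rather than $n$ in (2) to obtain self-sustainability.

### C. The Weighted Bound

The next bound is intended for large $m$. It replaces the uniform factor $1/(m-j)$ of (1) by a weight on each vertex. The two paths in its proof correspond to the critical path and the restricted critical path of [2], [5].

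**Theorem 2.** *Let $\varnothing\ne U\subseteq V$, $y\in[0,1]$ and $w:V\to[0,1]$ satisfy the following conditions.*

- *(W1) $w(v)\ge y$ for every $v\notin U$.*
- *(W2) $w(S)\ge1-y$ for every non-maximal antichain $S$ of size $m$.*
- *(W3) $w(S)\ge1$ for every such $S$ for which $S\cap U$ is not a maximal antichain of $U$.*

*Then $R^*\le len(G)+\sum_v w(v)c(v)$.*

*Proof.* Fix a trace. For $X\in\{V,U\}$, scan the steps backward while keeping a *head* in $X$. The head is first chosen from the last step that meets $X$. Whenever it has an ancestor in $S_t\cap X$, it moves to one. Call step $t$ *$X$-covered* if the head then lies in $S_t$.

The successive heads form a generalized path, so the $X$-covered steps last at most $len(G)$ in total. By (T1), step $t$ is $X$-covered if $S_t\cap X$ is a maximal antichain of $X$. By (T3), it is also $X$-covered if it is partial and $S_t\subseteq X$.

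We claim that every step satisfies

$$1\le w(S_t)+(1-y)\,\mathbf 1[V\text{-covered}]+y\,\mathbf 1[U\text{-covered}].$$

Suppose $S_t$ is partial or is a maximal antichain. Then it is $V$-covered. If $S_t\subseteq U$, it is also $U$-covered, and otherwise (W1) applies. For any other step, use (W2) if it is $U$-covered and (W3) if it is not. Multiplying the claim by $d_t$ and summing proves the theorem. ∎

## V. Computation of the Bounds

### A. The Problem

A *layering* of an ordered set $X$ is a partition into a sequence of nonempty *layers* of size at most $m$, such that $x\prec y$ puts $x$ in an earlier layer than $y$. Let $\beta(X)$ be the largest number of layers of size $m$ in a layering of $X$.

For $X\subseteq V_\delta$, this is also the largest number of steps in a unit trace within $X$ whose steps are all full. Indeed, the layers of size $m$ form such a trace. Conversely, before each step of such a trace, insert its unlisted ancestors in $X$ as singletons in topological order. Append the remaining elements in the same way. By (T1), the result is a layering.

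For an upset $F$ of $V_\delta$, let $\varphi(F)$ be the largest number of steps in a unit trace within $F$. Then

$$\varphi(F)=\max\Big\{\beta(F),\ \max_A\big[\beta(F\setminus des[A])+1+\varphi(des(A))\big]\Big\},\tag{3}$$

where $A$ ranges over the antichains in $F$ with $1\le|A|<m$.

To see this, let $A$ be the first partial step, if there is one. Earlier steps are full and avoid $des[A]$, by (T1) and (T2). Later steps lie in $des(A)$, by (T2) and (T3). Conversely, any three such pieces concatenate to a unit trace, since $des[A]$ and $des(A)$ are upsets. It remains to solve the following problem.

**Problem 1.** Given an ordered set $X$ with $N\ge2$ elements, compute $\beta(X)$.

### B. The Optimal Algorithm

In this subsection, ancestors and descendants are taken in $X$. Fix a topological numbering $rk$ of $X$. The *atoms* are the sets $anc(A)$, $anc[A]$, $des(A)$, $des[A]$ with $|A|\le m$, and the sets $\{x:rk(x)\ge h\}$.

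A *formula* combines atoms by union, intersection and complement. Its *size* is the number of occurrences of atoms. Let $\mathcal F$ be the family of sets having a formula of size at most $8m+32$. It can be listed in time $N^{O(m^2)}$.

Let $W$ be a union of consecutive layers. A *rearrangement* of $W$ replaces these layers by any layering of $W$ with the same sequence of sizes. This yields another layering of $X$. Call $W$ *decomposable* if $W\in\mathcal F$ and $W$ is either a single layer or can be cut between two layers into two decomposable parts.

**Lemma 3 (Adapted from [11], [12]).** *Every layering of $X$ has a rearrangement in which $X$ is decomposable.*

*Proof.* The recursion uses two kinds of pieces.

**Blocks.** A *block* is a nonempty union $J$ of consecutive layers, together with a set $\Lambda\supseteq J$ of formula size at most 4, such that

$$des(J)\cap\Lambda\subseteq J\quad\text{or}\quad anc(J)\cap\Lambda\subseteq J.$$

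The first block is $J=\Lambda=X$. Reversing the order, the layers and $rk$ preserves formula sizes. When processing a block, we may therefore assume the first alternative.

Number the layers of $J$ as $S_1,\dots,S_T$, and put $S_0=\varnothing$. Write

$$D_t=des(S_t),\quad \hat D_t=des[S_t],\quad P_t=anc(S_t),\quad \hat P_t=anc[S_t],$$

and put $P_{T+1}=\Lambda$. Let $W(a,b)$ be the union of the layers strictly between $a$ and $b$. For $0\le a<b\le T+1$, we have

$$D_a\cap P_b\subseteq W(a,b).\tag{4}$$

**Windows.** A list of upsets $U_0=X,U_1,\dots,U_d$ gives each element $x$ the *class* $\max\{i:x\in U_i\}$. Order the elements by class, breaking ties by $rk$. This total order $<$ extends $\prec$, so its final segments are upsets.

A *window* is a nonempty set $W=W(a,b)$, with such a list and a final segment $H$ of $<$, satisfying four invariants.

- (I1) $W\cap H\subseteq P_b$ and $W\setminus H\subseteq D_a$.
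- (I2) Every element of $H$ in layers $1,\dots,a$ belongs to $\hat P_a$.
- (I3) Suppose $x\in W\setminus D_a$ has no ancestor in $W$, $y\in S_a$, and $x<y$. In every rearrangement of $W$, some descendant of $y$ lies in $W$ no later than $x$.
- (I4) Any $x\prec z$ in $W\cap H$ have the same class, and at most $m$ classes meet $W\cap H$.

The *root window* of a block has $a=0$, $b=T+1$, $d=0$ and $H=X$. It satisfies all four invariants. It will be the only window of the block with $b=T+1$. We now process an arbitrary window.

**Step 1: update the order.** Append the upset $U_{d+1}=D_a\setminus P_b$, which is empty if $a=0$. Put $H_0=H\cup U_{d+1}$. This is a final segment of the new order, which we use from now on. By (I1),

$$Y:=W\setminus P_b=W\cap U_{d+1}.$$

The new upset avoids layers $1,\dots,a$ and the set $W\setminus D_a$. Hence (I2) holds for $H_0$, and (I3) persists.

Consider $x\prec z$ in $W\cap H_0$. If $x\in U_{d+1}$, then $z\in U_{d+1}$. Otherwise both lie in $W\cap H\subseteq P_b$ and keep their common class. So $x$ and $z$ have the same class. Also, at most $m+1$ classes meet $W\cap H_0$.

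Choose the lexicographically least rearrangement of $W$, reading the layers in time order with each layer sorted by $<$. It has the following property.

- (E) No element of a layer $S_r\subseteq W$ can be validly exchanged with a smaller element of a later layer of $W$. This remains true after any rearrangement of layers of $W$ later than $r$.

**Step 2: find separators.** Let $x_1<\dots<x_k$ be the elements of $W\cap H$, and let $H_i=\{z:z>x_i\}$ for $i\ge1$. For all $i\ge0$,

$$W\cap H_i=\{x_{i+1},\dots,x_k\}\cup Y.$$

A position $s$, with $a\le s<b$, *separates* $H_i$ if

- (a) every element of $W\cap H_i$ before layer $s$ lies in $P_s$, and
- (b) every element of $W\setminus H_i$ after layer $s$ lies in $D_s$.

By (I1), $s_0=a$ separates $H_0$. Given $s_{i-1}$ separating $H_{i-1}$, we construct $s_i\ge s_{i-1}$ separating both $H_{i-1}$ and $H_i$.

Start at $s=s_{i-1}$. While (b) fails for $H_i$, *advance* to the first layer $t>s$ of $W$ that contains an element $x\notin H_i\cup D_s$. This $x$ has no ancestor in layers $s,\dots,t-1$. Indeed, such an ancestor would be outside $H_i$, hence in $\hat D_s$ by the choice of $t$, forcing $x\in D_s$.

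Each advance preserves (a) for $H_{i-1}$. Let $y\in W\cap H_{i-1}$ lie in layers $s,\dots,t-1$. Then $x\le x_i\le y$ and $x\ne y$. By (E), $y$ cannot be exchanged with $x$, so $y$ has a descendant no later than layer $t$. That descendant is again in $W\cap H_{i-1}$, and repeating the argument gives $y\in P_t$. An element of $W\cap H_{i-1}$ before layer $s$ has a descendant in $S_s\cap H_{i-1}$, so it too lies in $P_t$.

Let $s_i$ be the final position. It satisfies (a) for $H_{i-1}$ and (b) for $H_i$. Since $H_i\subseteq H_{i-1}$, it separates both.

**Step 3: form the pieces.** Whenever $W'=W(s_{i-1},s_i)$ is nonempty, make it a window with $a'=s_{i-1}$, $b'=s_i$, $H'=H_{i-1}$ and the extended list.

Both ends separate $H'$, which gives (I1). Every element of $W'\cap H'$ has a descendant in $S_{b'}\subseteq W$, of the same class by Step 1. Since $|S_{b'}|\le m$, (I4) follows. If $a'=a$, then (I2) and (I3) are inherited.

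Suppose $a'>a$. Then (I3) follows from (E) at layer $a'$. For (I2), let $x$ and $t$ belong to the very first advance of Step 2. We have $t\le a'$ and $x\notin H'\cup D_a$, and $x$ has no ancestor in $W$. By (I3) for $W$, every $y\in S_a\cap H'$ has a descendant in $W$ no later than layer $t$. That descendant is in $H'$, hence in $\hat P_{a'}$ by (a). Thus $y\in\hat P_{a'}$.

Elements of $H'$ in layers $1,\dots,a-1$ have a descendant in $S_a\cap H'$, by (I2) for $W$. Those in layers $a+1,\dots,a'$ lie in $\hat P_{a'}$ by (a). This proves (I2) for $W'$.

The last piece is $J'=W(v,b)$, where $v=s_k$. Since $v$ separates $H_k$ and $W\cap H_k=Y$,

$$J'=(D_v\cap P_b)\ \cup\ \big((W\setminus H)\setminus(P_b\cup\hat P_v)\big).\tag{5}$$

Put $\Lambda'=D_v\cup\big(D_a\setminus(P_b\cup\hat P_v)\big)$, which equals $D_v$ for a root window. This set contains $J'$ and has formula size at most 4.

Let $z\in anc(J')\cap\Lambda'$. If $z\in D_v$, then $z\in J'$. Otherwise $z\in Y\setminus\hat P_v$, and again $z\in J'$. So $J'$, if nonempty, is a block.

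**Step 4: bound the formulas.** Each $H_i$ has the form

$$(U_j\cap\{rk\ge h\})\cup U_{j+1}\cup\dots\cup U_{d+1}.$$

Keep only the terms whose index is a class meeting $W\cap H_0$. This gives a set $Q_i\subseteq H_i$ with $Q_i\cap W=H_i\cap W$. Each $U_j$ has formula size at most 2, so $Q_i$ has size at most $2m+3$.

A new window satisfies

$$W'\setminus H'=(D_{a'}\cap P_b)\setminus(Q_{i-1}\cup\hat D_{b'}),\tag{6}$$

$$W'\cap H'=(J\cap Q_{i-1}\cap P_{b'})\setminus\hat P_{a'}.\tag{7}$$

The inclusions from left to right follow from (I1) and $Y\subseteq H'$. By (4), an element on the right of (6) lies in $W\setminus H'$ after layer $a'$. By (b), it lies before layer $b'$. An element on the right of (7) lies before layer $b'$, and after layer $a'$ by (I2).

Formula (6) mentions neither $J$ nor $W$, and has size at most $2m+9$. In (5), the set $W\setminus H$ is empty for a root window and is otherwise given by (6). Hence every block has size at most $2m+13$. By (6) and (7), every window has size at most $6m+27$. These bounds do not depend on the depth of the recursion.

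For $s_i>a$, the part of $W$ before layer $s_i$ is

$$W\cap\big(P_{s_i}\cup(X\setminus(Q_i\cup\hat D_{s_i}))\big).$$

Replacing $P_{s_i}$ by $\hat P_{s_i}$ adds the layer itself. Both prefixes have size at most $8m+32$. A single layer equals $\hat D_t\setminus D_t$.

**Step 5: recurse.** The new windows are smaller than $W$. For a root window, position 0 does not separate $H_k$, so $v>0$ and $J'$ is smaller as well. The recursion therefore terminates. A rearrangement inside one piece affects neither the contents nor the invariants of the other pieces.

Cut $W$ from right to left, just after and just before each layer $s_i>a$. Every remaining prefix is in $\mathcal F$. Every resulting piece is a layer, a new window or $J'$. By induction over the recursion, $W$ is decomposable. ∎

**Theorem 3.** *Problem 1 can be solved in time $N^{O(m^2)}$.*

*Proof.* Process the nonempty sets $W\in\mathcal F$ by increasing cardinality. Initialize $g(W)$ to 1 if $W$ is an antichain of size $m$, and to 0 otherwise. Then take the maximum with $g(W_1)+g(W_2)$ over all partitions of $W$ into nonempty $W_1,W_2\in\mathcal F$ such that no element of $W_2$ precedes an element of $W_1$.

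Concatenating layerings shows that $g(W)\le\beta(W)$. Rearrangements preserve the number of layers of size $m$. Applying Lemma 3 to an optimal layering therefore gives $g(X)\ge\beta(X)$. ∎

### C. The Computation

**Algorithm 1 (Computation of $B_\varepsilon$).**

1. Compute $\delta$ and construct $V_\delta$.
2. Form the upsets $V_\delta$ and $des(A)$, for all antichains $A$ with $1\le|A|<m$.
3. Evaluate (3) on these sets by increasing cardinality, using Theorem 3.
4. Return (2), with $\varphi_\delta=\varphi(V_\delta)$ and $B_{\rm MP}$ computed as in [5].

**Theorem 4.** *Algorithm 1 computes $B_\varepsilon$ in time $(mn/\varepsilon)^{O(m^2)}$ plus a polynomial in the input size.*

*Proof.* Correctness follows from (3). The number of units is $N\le vol(G)/\delta<4mn/\varepsilon$, and Step 3 solves $N^{O(m)}$ instances of Problem 1. ∎

For two cores, rounding is unnecessary.

**Theorem 5.** *For $m=2$, $R^*$ can be computed exactly in polynomial time.*

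*Proof.* For $X\subseteq V$, let $\mu(X)$ be the maximum of $\sum_e z_e$, where $e$ ranges over the incomparable pairs in $X$, subject to $z\ge0$ and $\sum_{e\ni v}z_e\le c(v)$. A trace within $X$ with only full steps has length at most $\mu(X)$.

This length is attained. Take a rational optimum $z$ and a $\delta$ making all $z_e/\delta$ integers. We obtain $q=\mu(X)/\delta$ disjoint incomparable pairs of units. By [8], an ordered set that can be partitioned into $q$ incomparable pairs has a layering into $q$ pairs. Convert this layering into a trace as in Lemma 2.

Let $\rho(F)$ be the maximum length of a trace within an upset $F$. We claim that

$$\rho(F)=\max\Big\{\mu(F),\ \max_{v\in F}\big[\mu(F\setminus des[v])+c(v)+\rho(des(v))\big]\Big\}.$$

Every term is attained by concatenation. Conversely, let $\{v\}$ be the first partial step of a trace, if there is one. Steps containing $v$ last at most $c(v)$. The other earlier steps are full and avoid $des[v]$. The other later steps form a trace within $des(v)$. This proves the claim, and $R^*=\rho(V)$ is obtained from $O(n^2)$ linear programs. ∎

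We finally compute weights for Theorem 2. Let $U$ be the union of the paths attaining (1). Let $par(v)$ be the set of vertices other than $v$ that are incomparable with $v$. For $Y\subseteq V$, let $\Pi(Y)$ consist of the vectors $x\ge0$ supported on $Y$ such that $x(V)=m$ and $x(\lambda)\le1$ for every generalized path $\lambda$.

Define $B_{\rm W}$ as the minimum of $len(G)+\sum_v w(v)c(v)$ over $y\in[0,1]$ and $w\in[0,1]^V$, subject to (W1) and

$$\begin{aligned}w\cdot x&\ge1-y&&\text{for }v\in V,\ x\in\Pi(par(v)),\\ w\cdot x&\ge1&&\text{for }v\in V,\ u\in U,\ x\in\Pi\big(par(v)\setminus(U\setminus par(u))\big).\end{aligned}\tag{8}$$

**Theorem 6.** *$R^*\le B_{\rm W}$, and $B_{\rm W}$ is computable in polynomial time with $m$ part of the input.*

*Proof.* The indicator vector of an antichain of size $m$ within $Y$ belongs to $\Pi(Y)$. Hence (8) implies (W2) and (W3).

By the equivalence of separation and optimization [13], longest-path computations let us minimize a linear function over $\Pi(Y)$ in polynomial time. With $O(n^2)$ such minimizations we can separate over (8). A second application of [13] computes $B_{\rm W}$. ∎

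## VI. The Dominance over the Multi-Path Bound

**Theorem 7.** *For every task and every $m$, $B_\varepsilon\le B_{\rm MP}$ and $B_{\rm W}\le B_{\rm MP}$.*

*Proof.* The first inequality holds by (2). For the second, let $\lambda_0,\dots,\lambda_j$ attain (1). Set $y=1/(m-j)$, with $w=0$ on $U$ and $w=y$ elsewhere.

Every $x$ in (8) has $x(U)\le j+1$, so $w\cdot x\ge1-y$. In the second line of (8), $x$ vanishes on the path containing $u$. Thus $x(U)\le j$ and $w\cdot x\ge1$. These weights are feasible and have value $B_{\rm MP}$. ∎

**Superior Case.** Let $m\ge2$ and $q>m$. The first stage of a task has $m$ independent vertices of WCET 1. They all precede a second stage of $q$ independent vertices of WCET $1/q$.

Here $len(G)=1+1/q$ and $vol(G)=m+1$. The best $j+1$ paths have total length $(j+1)(1+1/q)$. Therefore

$$B_{\rm MP}=2-\frac{m-1}{q}.$$

Now take $y=0$, with $w=0$ on the first stage and $w=1/m$ on the second. For $v$ in the first stage, $\Pi(par(v))$ is empty. For $v$ in the second stage, $w\cdot x=1$ throughout $\Pi(par(v))$. Hence

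$$R^*\le B_{\rm W}\le1+\frac1m+\frac1q.$$

Since $R^*\ge1+1/m$, both $B_{\rm MP}/R^*$ and $B_{\rm MP}/B_{\rm W}$ tend to $2m/(m+1)$ as $q$ grows. By Theorem 1, $B_\varepsilon$ gives the same improvement up to the factor $1+\varepsilon$.

## VII. The Sustainability of the Near-Exact Bound

As in [5], a bound is *self-sustainable* if reducing WCETs never increases its value.

**Theorem 8.** *For every $\varepsilon\in(0,1]$, $B_\varepsilon$ is self-sustainable.*

*Proof.* The bound $B_{\rm MP}$ is self-sustainable [5], so consider the second term of (2). Let $G'$ have smaller WCETs than $G$, and mark its quantities by primes. Either $\delta'=\delta$ or $\delta'\le\delta/2$.

In the first case, every unit trace for $G'$ is one for $G$, so $\varphi'_\delta\le\varphi_\delta$. In the second case, Lemma 2 and $R^*(G')\le R^*(G)$ give

$$\delta'(\varphi'_{\delta'}+2n)\le R^*(G')+n\delta\le R^*(G)+n\delta\le\delta(\varphi_\delta+2n).\qquad∎$$

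## VIII. The Limits of Efficient Bounds

### A. A Fixed Number of Cores

**Theorem 9.** *For every fixed $m\ge3$, computing $R^*$ is NP-hard when WCETs are encoded in binary.*

*Proof.* We reduce from Subset Sum, with positive integers $s_1,\dots,s_k$ of sum $\sigma$ and target $K$.

Gadget $i$ has a vertex $p_i$ of WCET $2s_i$, a vertex $q_i$ of WCET $s_i$, and a set $Z_i$ of $m-1$ vertices of WCET $s_i$. Its only internal edges go from $p_i$ to $Z_i$. A final stage consists of a set $Z$ of $m-1$ vertices of WCET $D=3\sigma$ and a vertex $h$, with no internal edges.

All vertices of a gadget precede all later gadgets and the final stage. An isolated vertex $x$ has WCET $3K+D$. The WCET $M$ of $h$ is the total WCET of all other vertices. We show that some subset sums to $K$ if and only if

$$R^*\ge M+D+\sigma+2K.\tag{9}$$

**Necessity.** For each $i$ in the subset, use the steps $(\{x,p_i\},2s_i)$ and $(\{x\}\cup Z_i,s_i)$. For every other $i$, use $(\{q_i\}\cup Z_i,s_i)$. End with $(\{x\}\cup Z,D)$ and $(\{h\},M)$. This is a trace of the required length.

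**Sufficiency.** Take a trace whose length satisfies (9). Its length exceeds $M$, so some step equals $\{h\}$. By (T3), only $h$ occurs afterward, and no step equals $\{x\}$.

A step that meets $Z$ but omits $h$ must then be full, so it equals $\{x\}\cup Z$. Let $\eta\le D$ be the total duration of these steps. Let $\tau_i$ be the total duration of the steps meeting gadget $i$, and $f_i$ that of the steps equal to $\{q_i\}\cup Z_i$. We have

$$\eta+\sum_i\tau_i\ge D+\sigma+2K.\tag{10}$$

We claim that $\tau_i+2f_i\le3s_i$, with equality only if $f_i\in\{0,s_i\}$.

Consider the steps of gadget $i$ that contain neither $p_i$ nor $q_i$. If there are any, choose $z\in Z_i$ in the last of them. Each of them contains $z$, either because it is full or by (T3). So they last at most $s_i-f_i$ in total. There are two cases.

- Every step containing $p_i$ contains $q_i$. Then $\tau_i\le2s_i-f_i$, and the claim follows from $f_i\le s_i$.
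- Some step contains $p_i$ but not $q_i$. This step is partial, so $q_i$ does not occur later. An earlier step containing $q_i$ avoids $Z_i$ by (T1). It must contain $p_i$, since otherwise it would be partial and violate (T3). Hence $f_i=0$ and $\tau_i\le3s_i$.

The claim gives $\sum_i\tau_i\le D$, so $\eta>0$ by (10). Thus $x$ occurs after all gadgets, and by (T3) it belongs to all their partial steps. The only possible full step of gadget $i$ without $x$ is $\{q_i\}\cup Z_i$. Applying (T2) to $x$ gives

$$\eta+\sum_i(\tau_i-f_i)\le3K+D.$$

Together with (10), this yields $\sum_i f_i\ge\sigma-K$. Also, (10) and $\eta\le D$ yield $\sum_i\tau_i\ge\sigma+2K$. Hence $\sum_i(\tau_i+2f_i)\ge3\sigma$, and equality holds throughout. The numbers $s_i$ with $f_i=0$ sum to $K$. ∎

### B. An Arbitrary Number of Cores

Graham's bound is at most $len(G)+vol(G)/m\le2R^*$. We show that this constant is optimal when $m$ is part of the input. We use the following form of Feige's hardness theorem [14], given by Feige, Lovász and Tetali [15].

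**Lemma 4 (From [14], [15]).** *Fix $C,\eta>0$. Given a set system and an integer $k$, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ sets cover the universe.*
- *No: for every $x\le Ck$, any $x$ sets leave at least a fraction $(1-1/k)^x-\eta$ of the universe uncovered.*

**Theorem 10.** *Fix $\varepsilon\in(0,1)$ and let $m$ be part of the input. It is NP-hard to compute a number $B$ with $R^*\le B\le(2-\varepsilon)R^*$, even if all WCETs equal 1.*

*Proof.* Fix an integer $r>8/\varepsilon$ and define the constants

$$\gamma_0=1,\qquad\theta_j=4r/\gamma_j,\qquad\gamma_{j+1}=\gamma_j4^{-\theta_j-1}.$$

Apply Lemma 4 with $C=\theta_r$ and $\eta=4^{-C}/2$. Let the universe be $[p]$ and the family be $\mathcal S$. We may assume that $p\ge2$, that $2\le k\le|\mathcal S|$, and that every element belongs to some set, since the other instances are easy. In the No case, for every $\theta\le C$, any collection of at most $\theta k$ sets leaves at least a fraction $4^{-\theta}/2$ uncovered.

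**The construction.** The task has levels $L_0,\dots,L_{r-1}$. Level $j$ contains a *group* $\Gamma_\nu$ for each word $\nu\in[p]^j$. This group consists of

- one vertex labeled $S$ for each $S\in\mathcal S$, and
- a *bundle* of $N_j+kp^r$ vertices labeled $\{e\}$ for each $e\in[p]$.

Here $N_j$ is the number of group vertices in all levels after $j$. A vertex of $\Gamma_\nu$ precedes all of $\Gamma_{\nu e}$ for every $e$ in its label.

Let $m$ be the total number of group vertices. Add *padding* vertices to each level so that $|L_j|=m+kp^j$. Every vertex of $L_j$ precedes every padding vertex of $L_{j+1}$. All WCETs are 1. Since $r$ is constant, the task has polynomial size.

**The Yes case.** In each group, select the $k$ vertices representing a fixed cover. Let $C_j$ be the set of selected vertices in level $j$. Then $|L_j\setminus C_j|=m$, and all later levels lie in $des(C_j)$. The steps $(L_j\setminus C_j,1),(C_j,1)$, for $j=0,\dots,r-1$, form a trace. So $R^*\ge2r$.

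**The No case.** We first show that an antichain $A$ with $|A|\ge m$ lies in one level and meets every bundle of that level. Let $j$ be the first level it meets. Then $A$ contains no later padding vertex. If it missed a bundle of level $j$, we would have

$$|A|\le|L_j|-(N_j+kp^r)+N_j<m.$$

So it meets every such bundle. Every later group vertex descends from all members of one of these bundles, and hence is not in $A$.

Now fix an execution sequence. Whenever all cores are busy, the eligible vertices lie in one level $j$, and the executing vertices meet all its bundles. Call such an instant *$j$-busy*. The $j$-busy time is at most $|L_j|/m\le2$.

Vertices of $L_j$ wait only at $j$-busy instants, and at most $kp^j$ wait at once. Call a vertex *late* if it waits for more than $1/r$ in total. Level $j$ then has at most $2rkp^j$ late vertices.

Call a group *clean* if none of its ancestors is late. We show by induction that level $j$ has at least $\gamma_jp^j$ clean groups. This holds for $j=0$.

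At most $\gamma_jp^j/2$ groups of level $j$ contain more than $\theta_jk$ late vertices. So at least $\gamma_jp^j/2$ clean groups $\Gamma_\nu$ contain at most $\theta_jk$ of them. Every label is contained in a member of $\mathcal S$. In each such group, the labels of the late vertices therefore miss at least $p\,4^{-\theta_j}/2$ elements $e$. For each such $e$, the group $\Gamma_{\nu e}$ is clean. This gives at least $\gamma_{j+1}p^{j+1}$ clean groups in the next level.

If the cores are never all busy, the response time is at most $len(G)=r$. Otherwise, let the last busy interval end at time $t$, and suppose it is $j$-busy just before $t$. A vertex $v$ of a clean group is executing then.

Following last-finishing predecessors backward from $v$ gives $j$ vertices, none of them late. So $v$ becomes eligible by time $j(1+1/r)\le j+1$. It waits for at most 2 and executes for at most 1. Hence $t\le j+4$.

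After time $t$ no vertex waits, and all unfinished vertices lie in levels $j,\dots,r-1$. The task finishes by time $t+r-j\le r+4$.

Thus $R^*\ge2r$ in the Yes case and $R^*\le r+4$ in the No case. Since $(2-\varepsilon)(r+4)<2r$, the number $B$ distinguishes the two cases. ∎

The execution sequence in the Yes case uses neither preemption nor early completion. Theorem 10 therefore also holds if either or both are forbidden.

## IX. Conclusion

For work-conserving scheduling with preemption and early completion on a fixed number of cores, this paper replaces the multi-path bound by a self-sustainable, polynomial-time bound within $1+\varepsilon$ of the worst case. Exact analysis takes polynomial time on two cores and is NP-hard on three or more. For an arbitrary number of cores, the weighted bound dominates the multi-path bound in polynomial time, but no polynomial-time bound can guarantee a constant factor below 2 unless P = NP.
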